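# On the Price of Block Structure in Neural Networks for Additive Time Series Models

Claude

*Autonomous unpublished manuscript*

**We ask how many neurons are lost when an additive regression function of $d$ variables is fitted by a blocked network instead of a fully connected one. For one hidden layer, the worst-case loss is a factor of order $\log d$. With gaussian regressors, every fully connected network of $H$ neurons can be replaced by a blocked network of $O((H+d)\log d)$ neurons. The error, measured under a slightly smaller input variance, grows by at most an absolute constant. This holds for each individual regression function, every smooth sigmoid, and unrestricted weights. We deduce a version for the dependent regressors of a nonlinear autoregression. Finally, we show that the logarithm is necessary for suitable small perturbations of the hyperbolic tangent.**

## 1 Introduction

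Consider a $d$-dimensional time series, $d\ge2$, whose components satisfy

$$y^i_t=m_{i1}(y^1_{t-l_{i1}})+\dots+m_{id}(y^d_{t-l_{id}})+\epsilon^i_t. \tag{1.1}$$

Sarishvili, Andersson, Franke, and Kroisandt (2006) fit each equation by a *blocked* network, in which every hidden neuron receives only one regressor. They suggest that this architecture is the appropriate one for additive functions, and support it with a density theorem derived from Funahashi (1989). The same idea underlies neural additive models (Potts, 1999; Agarwal et al., 2021) and their time series version (Bussmann, Nys, & Latré, 2021).

Density does not tell us whether the restriction wastes neurons. A neuron with several inputs can serve several components at once if its interaction terms cancel against those of other neurons. With unrestricted weights, such cancellations can be of arbitrarily high order. In this article, we determine how much they can save.

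The only general comparison we know of freezes all inputs but one and adds up the $d$ resulting sections (see Di Cecco, 2026, for a recent use of sections). This turns $H$ neurons into $dH$. We reduce the factor $d$ to $\log d$, which is optimal for the class of smooth sigmoids. Uniqueness theorems (Sussmann, 1992) do not give this, because they concern exact representations. Approximation rates over classes of additive functions (e.g., Bach, 2017) do not compare the architectures on a given function. The analogous direct sum question for tensors shows that sharing can be real (Schönhage, 1981; Shitov, 2019).

## 2 Blocked and Fully Connected Networks

We fix one equation and its lags, and write the regression function as

$$g(y)=m_1(y_1)+\dots+m_d(y_d).$$

Let $\mathcal F_H$ be the set of fully connected networks

$$f(y)=b_0+\sum_{k=1}^H\beta_k\,\phi(\gamma_k\cdot y+b_k),\qquad \gamma_k\in\mathbb R^d .$$

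The subset $\mathcal B_H$ of blocked networks consists of those in which every $\gamma_k$ has at most one nonzero coordinate. We write $\|\cdot\|_S$ for the $L^2$ norm under $N(0,S)$ and put

$$e^{\rm full}_H(g)=\inf_{f\in\mathcal F_H}\|g-f\|_I,\qquad e^{\rm bl}_{M,\delta}(g)=\inf_{f\in\mathcal B_M}\|g-f\|_{(1-\delta)I}.$$

The letters $C,c$ denote positive absolute constants.

**Assumption 1.** The activation $\phi$ is bounded, nonconstant, and infinitely differentiable. Each $m_j$ is square integrable under $N(0,1)$.

**Theorem 1.** *Under assumption 1, for every $H\ge1$ and $0<\delta\le1/8$,*

$$e^{\rm bl}_{M,\delta}(g)\le C\,e^{\rm full}_H(g)\qquad\text{whenever}\qquad M\ge C\,\frac{\log(1/\delta)}{\delta}\,(H+d)\log d .$$

**Remark 1.** The fully connected network has $H(d+2)+1$ weights, and the blocked one has $3M+1$. For fixed $\delta$ and $H\ge d$, blocking therefore saves a factor of order $d/\log d$ in the number of weights, whatever $g$ is.

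**Remark 2.** Our proof needs the variance margin $\delta>0$, and we do not know whether it can be removed. We have not tried to make $C$ small.

## 3 Removing the Nonparallel Connections

In this section we prove theorem 1. A neuron whose direction is within $45^\circ$ of the $j$th axis will be reweighted and moved to block $j$. All other neurons will be discarded. We show that the damage can be repaired by one polynomial per block, and that the degrees of these polynomials have a small sum.

**3.1 Separating the Directions.** Let $w_1,\dots,w_K$ be a list of unit vectors in $\mathbb R^d$ that includes the coordinate vectors $e_1,\dots,e_d$. The sets

$$\mathcal K_j=\{k:(w_k\cdot e_j)^2>1/2\}$$

are disjoint. A ridge function $p(w\cdot y)$ is removed by differentiating in a direction orthogonal to $w$. This device is classical (Diaconis & Shahshahani, 1984), and Bi and Deng (2026) use separating differential operators to obtain norm estimates for prescribed directions. Our directions are arbitrary, so we need to show that few derivatives suffice on average over $j$.

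**Lemma 1.** *For each $j$ there are vectors $\ell_1,\dots,\ell_{n_j}\perp e_j$ of length at most 1 such that every $w_k$ with $k\notin\mathcal K_j$ is orthogonal to some $e_j+\ell_i$. Moreover,*

$$\sum_jn_j\le2K(1+\lceil\log_2d\rceil).$$

**Proof.** Divide the list into $\lceil K/d\rceil$ groups of at most $d$ vectors. Halve these groups repeatedly, in a fixed way, down to singletons. Groups that are not singletons occur on at most $\lceil\log_2d\rceil$ levels.

Call a group $G$ *heavy for $j$* if the projection of $e_j$ onto its span has squared length greater than $1/2$. These squared lengths sum over $j$ to the dimension of the span. Hence $G$ is heavy for at most $2|G|$ indices $j$.

For fixed $j$, start with the initial groups and keep splitting heavy groups that are not singletons. Each split adds one group. Summed over $j$, the number of final groups is at most $d\lceil K/d\rceil+2K\lceil\log_2d\rceil$.

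A heavy final group is a singleton from $\mathcal K_j$. For any other final group, let $v$ be the projection of $e_j$ onto its orthogonal complement. Then $v\cdot e_j=|v|^2\ge1/2$. Therefore $v/|v|^2=e_j+\ell$ with $\ell\perp e_j$ and $|\ell|\le1$. ∎

**3.2 Two Gaussian Inequalities.** A trigonometric polynomial is a finite sum $u(y)=\sum_\xi c_\xi e^{i\xi\cdot y}$ with $\xi\in\mathbb R^d$. For a function $a$, let $T_a$ multiply each $c_\xi$ by $a(\xi)$. Let $A_Vu(y)=E\,u(y+Z)$ with $Z\sim N(0,V)$, so that $A_V=T_{\exp(-\xi'V\xi/2)}$. Jensen's inequality gives

$$\|A_Vu\|_S\le\|u\|_{S+V}. \tag{3.1}$$

We write $u_N$ for the part of total degree $N$ in the Hermite expansion of $u$ under $N(0,I)$. We use the standard identities (Janson, 1997)

$$\|A_{tI}u\|^2_{(1-t)I}=\sum_N(1-t)^N\|u_N\|_I^2,\qquad\sum_j\|\partial_ju_N\|_I^2=N\|u_N\|_I^2. \tag{3.2}$$

The first lemma uses the method of exponential weights (Davies, 1987).

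**Lemma 2.** *Let $S\ge I/4$ and $V\ge0$ be symmetric matrices with $\operatorname{tr}V\le1/4$. Let $a$ be entire, with $|a(\xi+i\theta)|\le Be^{\theta'V\theta}$ for real $\xi,\theta$. Then every trigonometric polynomial satisfies*

$$\|T_au\|_S\le2B\|u\|_{S+V}.$$

**Proof.** Let $\psi\in C_c^\infty$ and $\hat\psi(\xi)=\int\psi(y)e^{i\xi\cdot y}dy$. The entire function $a\hat\psi$ decreases rapidly on every set with bounded imaginary part. It is the transform of a Schwartz function $\psi_1$, and $\int(T_au)\psi=\int u\psi_1$. Shifting the contour by $-i\theta/2$ and applying Plancherel's theorem, we get

$$\int|\psi_1|^2e^{\theta\cdot y}dy\le B^2e^{\theta'V\theta/2}\int|\psi|^2e^{\theta\cdot y}dy .$$

Multiply by $e^{-\theta'(S+V)\theta/2}$ and integrate over $\theta$. With $\rho_S$ denoting the density of $N(0,S)$, this yields

$$\int\frac{|\psi_1|^2}{\rho_{S+V}}\le B^2\,\frac{\det(S+V)}{\det S}\int\frac{|\psi|^2}{\rho_S}.$$

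The ratio of determinants is at most $\exp\operatorname{tr}(S^{-1}V)\le e<4$. Apply the Cauchy–Schwarz inequality to $\int u\psi_1$, and take the supremum over $\psi$ with $\int|\psi|^2/\rho_S\le1$. ∎

The second lemma says that a short sum of ridge functions with directions near an axis is controlled by its derivative along that axis. Its estimate 3.3 is a variant of a moment bound of Diakonikolas and Kane (2024).

**Lemma 3.** *Let $u(x)=\sum_{k=1}^hp_k(x_j+z_k\cdot x)$, where the $p_k$ are trigonometric polynomials, $z_k\perp e_j$, and $|z_k|\le2$. There is a polynomial $\pi$ of degree at most $10^6h$ with*

$$\|u-\pi\|_I^2\le C\int_0^{1/2}\|A_{tI}\partial_ju\|^2_{(1-t)I}\,dt .$$

**Proof.** By equation 3.2, the integral is at least $\sum_{N\ge1}\|\partial_ju_N\|_I^2/(2N)$. So it suffices to prove $\|\partial_ju_N\|_I^2\ge cN\|u_N\|_I^2$ for $N\ge10^6h$.

Under the usual isometry with symmetric tensors, $u_N$ corresponds to $\sum_kc_k(e_j+z_k)^{\otimes N}$ for some numbers $c_k$. Put $M_b=\sum_kc_kz_k^{\otimes b}$ and $t_b=\binom Nb|M_b|^2$, where $|\cdot|$ is the Euclidean tensor norm. Then

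$$\|u_N\|_I^2=\sum_{b=0}^Nt_b,\qquad\|\partial_ju_N\|_I^2=\sum_{b=0}^N(N-b)t_b .$$

For $\tau\in\{\tau_1,\dots,\tau_h\}$, Newton's interpolation formula reads

$$\tau^r=\sum_{i\le\min(r,h-1)}\sigma_{r-i}(\tau_1,\dots,\tau_{i+1})\prod_{l=1}^i(\tau-\tau_l).$$

Here $\sigma_{r-i}$ is the complete symmetric polynomial, which has $\binom ri$ monomials. The right-hand side expands into at most $3^r$ terms. Each is $\pm\tau^l$, with $l<h$, times at most $r$ factors from $\tau_1,\dots,\tau_h$.

Substitute $\tau_k=z_k\cdot x$, take $\tau=\tau_k$, multiply by $c_k\tau_k^s$, and sum over $k$. Since symmetrization does not increase tensor norms,

$$|M_{s+r}|\le6^r\max_{0\le l<h}|M_{s+l}| . \tag{3.3}$$

Take $L=\lfloor10^{-6}N\rfloor\ge h$ and $s=N-3L$. For $l<h$ we have $\binom N{s+l}\ge\binom N{2L}$. For $b>N-L$ we therefore obtain

$$t_b\le6^{6L}\frac{\binom NL}{\binom N{2L}}\|u_N\|_I^2\le\Big(\frac{6^6\cdot2L}{N-2L}\Big)^L\|u_N\|_I^2\le4^{-L}\|u_N\|_I^2 .$$

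These $L$ indices carry at most a quarter of $\sum_bt_b$. Hence $\|\partial_ju_N\|_I^2\ge\frac34L\|u_N\|_I^2$. ∎

**3.3 Stable Splitting of a Sum of Ridge Functions.** The next theorem does not involve the activation, and it requires no separation between the directions.

**Theorem 2.** *Let $w_1,\dots,w_K$ be as in section 3.1, and let $0<\delta\le1/8$. There are*

- *numbers $\mu_k$, equal to 1 whenever $w_k$ is a coordinate vector,*
- *integers $N_j\ge1$ with $\sum_jN_j\le C\delta^{-1}\log(1/\delta)\,K\log d$, and*
- *covariance matrices $\Gamma_j$ under which $y_j$ has variance $1-\delta$ and is independent of the other coordinates,*

*with the following property. For any $p_k\in L^2(N(0,1))$, put*

$$U=\sum_{k=1}^Kp_k(w_k\cdot y),\qquad U_j=\sum_{k\in\mathcal K_j}\mu_k\,p_k(w_k\cdot y).$$

*Let $R_j$ be the orthogonal projection in $L^2(N(0,\Gamma_j))$ onto the terms of Hermite degree greater than $N_j$ in $y_j$. Then*

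$$\sum_j\|R_jU_j\|^2_{\Gamma_j}\le C\|U\|_I^2 . \tag{3.4}$$

**Proof.** Fix $j$, and write $n=n_j\ge1$, $h=|\mathcal K_j|$, and $\nu=n+h$. With the vectors of lemma 1, define

$$P(\xi)=\prod_{i=1}^n\big(\xi_j^2-(\ell_i\cdot\xi)^2\big),\qquad q(\xi)=\xi'Q\xi=\xi_j^2+\frac1n\sum_{i=1}^n(\ell_i\cdot\xi)^2 .$$

Then $0\le Q\le I$, $Qe_j=e_j$, and $\operatorname{tr}Q\le2$. Also, $P(w_k)=0$ for $k\notin\mathcal K_j$. We choose

$$\mu_k=\frac{P(w_k)}{q(w_k)^n}\quad(k\in\mathcal K_j),\qquad\Gamma=\Gamma_j=I-\delta Q,$$

$$r=\Big\lceil\frac4\delta\Big(\nu\log\frac{64}\delta+\log d\Big)\Big\rceil,\qquad N_j=\max(10^6h,\ r+2\nu).$$

Lemma 1 and the disjointness of the $\mathcal K_j$ give the bound on $\sum_jN_j$. Both sides of equation 3.4 are continuous in the $p_k\in L^2(N(0,1))$, so we may assume that the $p_k$ are trigonometric polynomials.

Consider the entire functions

$$a=\frac{P}{(n-1)!}\int_0^{\delta/2}t^{n-1}e^{-tq}\,dt,\qquad a_0=e^{-\delta q/2}\sum_{i=0}^{n-1}\frac{(\delta q/2)^i}{i!}.$$

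Where $q\ne0$, we have $a=(P/q^n)(1-a_0)$. Since $P/q^n$ is homogeneous of degree zero, comparing coefficients at each frequency gives

$$U_j=T_aU+T_{a_0}U_j . \tag{3.5}$$

At a complex point $\zeta=\xi+i\theta$, put $\omega=q(\xi)+q(\theta)$. Then

$$|\zeta_j|^2\le\omega,\qquad|q(\zeta)|\le\omega,\qquad\operatorname{Re}q(\zeta)=\omega-2q(\theta),\qquad|P(\zeta)|\le\omega^n. \tag{3.6}$$

The last bound follows from the inequality between arithmetic and geometric means.

*The first term of equation 3.5.* By equation 3.6,

$$|a(\zeta)|\le e^{\delta q(\theta)}\frac{\omega^n}{(n-1)!}\int_0^{\delta/2}t^{n-1}e^{-t\omega}dt\le e^{\delta q(\theta)} .$$

The function $T_aU$ is a sum of $h$ ridge functions with directions $w_k$, $k\in\mathcal K_j$. In the coordinates $x=\Gamma^{-1/2}y$, it satisfies the hypothesis of lemma 3, with $|z_k|\le(1-\delta)^{-1/2}$. We apply in turn lemma 3, lemma 2 with $S=(1-t)\Gamma$ and $V=\delta Q$, and equation 3.1 with $\Gamma\ge I/2$:

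$$\begin{aligned}\|R_jT_aU\|_\Gamma^2&\le C\int_0^{1/2}\|T_aA_{t\Gamma}\partial_jU\|^2_{(1-t)\Gamma}\,dt\\&\le4C\int_0^{1/2}\|A_{t\Gamma}\partial_jU\|^2_{I-t\Gamma}\,dt\\&\le4C\int_0^{1/2}\|A_{tI/2}\partial_jU\|^2_{(1-t/2)I}\,dt .\end{aligned}$$

By equation 3.2, the last integrals sum over $j$ to at most

$$2\sum_{N\ge1}N\|U_N\|_I^2\int_0^1(1-t)^{N-1}dt\le2\|U\|_I^2,$$

where $U_N$ denotes the Hermite component of degree $N$.

*The second term of equation 3.5.* Label $\mathcal K_j$ as $1,\dots,h$. The numbers $v_k=q(w_k)/(w_k\cdot e_j)^2$ lie in $[1,2]$. Let $D_i$ be the divided difference of $v\mapsto v^{-n}$ at $v_1,\dots,v_{i+1}$, with repeated nodes allowed. Then $|D_i|\le\binom{n+i-1}i\le2^{n+i}$. Define

$$J(\xi)=\sum_{i=0}^{h-1}D_i\,\xi_j^{2(h-i)}\prod_{l=1}^i\big(q(\xi)-v_l\xi_j^2\big).$$

By equation 3.6, $|J(\zeta)|\le2^n6^h\omega^h$. By Newton's formula, $PJ=\mu_k\xi_j^{2\nu}$ on the line through $w_k$ for $k\in\mathcal K_j$. On the lines through the other $w_k$, we have $PJ=0$. Hence $\partial_j^{2\nu}U_j=(-1)^\nu T_{PJ}U$, and so

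$$\partial_j^{2\nu}T_{a_0}U_j=(-1)^\nu A_{\delta Q/2}T_{a_1}U,\qquad a_1=PJ\,e^{-\delta q/4}\sum_{i=0}^{n-1}\frac{(\delta q/2)^i}{i!}. \tag{3.7}$$

The sum in $a_1$ has modulus at most $4^ne^{\delta\omega/8}$. It follows that

$$|a_1(\zeta)|\le8^\nu\omega^\nu e^{-\delta\omega/8}e^{\delta q(\theta)/2}\le(64/\delta)^\nu\,\nu!\,e^{\delta q(\theta)/2}.$$

Lemma 2 now gives $\|T_{a_1}U\|_{I-\delta Q/2}\le2(64/\delta)^\nu\nu!\,\|U\|_I$.

Regard $A_{\delta Q/2}$ as a map from $L^2(N(0,I-\delta Q/2))$ to $L^2(N(0,\Gamma))$. It acts separately on $y_j$ and on the other coordinates. On the latter it is a contraction. On $y_j$, in the respective orthonormal Hermite bases, it multiplies the coefficient of degree $s$ by

$$\Big(\frac{1-\delta}{1-\delta/2}\Big)^{s/2}\le e^{-\delta s/4}.$$

In the orthonormal Hermite basis for variance $1-\delta$, the operator $\partial_j^{2\nu}$ lowers degree $s+2\nu$ to $s$ and multiplies the coefficient by at least $\sqrt{(2\nu)!}\ge\nu!$. Since $N_j\ge r+2\nu$, equation 3.7 implies

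$$\|R_jT_{a_0}U_j\|_\Gamma\le2(64/\delta)^\nu e^{-\delta r/4}\|U\|_I\le\frac2d\|U\|_I .$$

Squaring, summing over $j$, and adding the bound for the first term proves equation 3.4. ∎

**3.4 Construction of the Blocked Network.**

**Proof of theorem 1.** Take $f\in\mathcal F_H$, and absorb its constant terms into $m_1$. Then $U=g-f$ is a sum of $K\le H+d$ ridge functions, among them the $m_j(y_j)$. Theorem 2 applies, with

$$U_j=m_j(y_j)-\sum_k\mu_k\beta_k\,\phi(\gamma_k\cdot y+b_k),$$

where the sum runs over the neurons in $\mathcal K_j$.

By Fubini's theorem, we can freeze the coordinates other than $y_j$ so that the resulting section $r_j$ of $R_jU_j$ has norm at most $\|R_jU_j\|_{\Gamma_j}$ under $N(0,1-\delta)$. Freezing only changes the biases of the neurons. Thus

$$m_j=f_j+\pi_j+r_j,$$

where the $f_j$ are univariate networks with at most $H$ neurons in total, $\pi_j$ is a polynomial of degree at most $N_j$, and $r_j$ has mean zero. By independence and equation 3.4,

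$$\Big\|\sum_jr_j(y_j)\Big\|^2_{(1-\delta)I}\le C\|g-f\|_I^2 .$$

It remains to recall that a polynomial of degree $N$ is a limit of networks with $N$ neurons (see Pinkus, 1999). Since $\phi$ is not a polynomial, there is an interval on which $\phi^{(N)}$ has no zero. By Rolle's theorem, it contains a point $b$ with $\phi^{(i)}(b)\ne0$ for $1\le i\le N$. A Vandermonde system then gives $c_k=O(\lambda^{-N})$, as $\lambda\to0$, such that $c_0+\sum_{k=1}^Nc_k\phi(b+k\lambda x)$ has the prescribed Taylor polynomial of degree $N$. As $\phi$ is smooth and bounded, the remainder is $O(\lambda|x|^{N+1})$ on all of $\mathbb R$. It therefore tends to zero in gaussian $L^2$.

So $H+\sum_jN_j$ neurons suffice. Taking the infimum over $f$ completes the proof. ∎

Read backward, the theorem turns a univariate lower bound into a bound for fully connected networks with unrestricted weights.

**Corollary 1.** *Under assumption 1, suppose that each $m_j$ has distance at least $\varepsilon$ in $L^2(N(0,7/8))$ from all univariate networks with $h$ neurons. Then $e_H^{\rm full}(g)\ge c\,\varepsilon\sqrt d$ whenever $H+d\le c\,dh/\log d$.*

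**Proof.** A blocked network with at most $dh/2$ neurons has at least $d/2$ blocks of at most $h$ neurons. The variances of the errors in the blocks add, so its total error is at least $\varepsilon\sqrt{d/2}$. Apply theorem 1 with $\delta=1/8$. ∎

The regressors in equation 1.1 are in general dependent and nongaussian. The neuron count carries over to them, but the error constant then depends on $d$.

**Corollary 2.** *In equation 1.1, let the $\epsilon^i_t$ be $N(0,\sigma^2)$, independent of each other and of the past, and let $\sum_j\sup|m_{ij}|\le B$ for all $i$. Let $X$ be the regressor vector of one equation and $g$ its regression function. Under assumption 1, for every $R>0$ and $M\ge C(H+d)\log d$,*

$$\inf_{f\in\mathcal B_M}\int_{[-R,R]^d}(g-f)^2dy\le C'\inf_{f\in\mathcal F_H}E\,[g(X)-f(X)]^2 ,$$

*where $C'$ depends only on $d,B,\sigma,R$.*

**Proof.** Order the regressors by time, breaking ties arbitrarily. Given everything generated before it, each is $N(\mu,\sigma^2)$ with $|\mu|\le B$. Since $(x-\mu)^2\le2x^2+2B^2$, the density of $X$ is at least $(e^{-B^2/\sigma^2}/\sqrt2)^d$ times that of $N(0,\sigma^2I/2)$. Rescale the inputs and apply theorem 1 with $\delta=1/8$. Finally, use that a gaussian density is bounded below on the cube. ∎

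## 4 Examples

**4.1 A Sum of Squares.** Let $\phi(u)=\tanh(u/2)$ and $g(y)=\sum_jy_j^2$. For $b\ne0$, Taylor's formula gives

$$\frac2{\phi''(b)\lambda^2}\sum_j\big[\phi(b+\lambda y_j)-\phi(b)\big]=g(y)+\frac{2\phi'(b)}{\phi''(b)\lambda}\sum_jy_j+O\Big(\lambda\sum_j|y_j|^3\Big).$$

A single neuron connected to all inputs cancels the linear term to any accuracy, so $e^{\rm full}_{d+1}(g)=0$. A blocked network with $2d-1$ neurons has a block with at most one neuron. That block is monotone and stays a positive distance from $y_j^2$. Hence $e^{\rm bl}_{2d-1,\delta}(g)>0$, and blocking costs a factor of almost 2.

**4.2 The Logarithm Is Necessary.**

**Theorem 3.** *Let $K\ge d\ge2$ and $\Lambda>0$. There are a bounded, strictly increasing $C^\infty$ activation $\phi$ and an additive polynomial $g$ such that*

$$e^{\rm bl}_{M,\delta}(g)>\Lambda\,e^{\rm full}_{4K}(g)\qquad\text{for all }M\le\frac{K\log d-5d}3\text{ and }0\le\delta\le\frac18 .$$

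*The difference $\phi(u)-\tanh(u/2)$ has compact support and can be made arbitrarily small, together with any finite number of its derivatives.*

The component $m_j$ will be a polynomial of degree $\lfloor K/j\rfloor$, so the logarithm is a harmonic sum. We distribute the coefficients of $g$ over $2K$ small bumps of the activation, in the manner of the secret sharing of Shamir (1979). A fully connected network can read all the bumps once and use them for all components. A small block sees too few bumps to learn anything from them.

**Proof.** *Step 1: ridge functions.* Put $n_j=\lfloor K/j\rfloor$ and $m_j(x)=\sum_{n=1}^{n_j}\alpha_{jn}x^n$. Let the $\alpha_{jn}$ and further variables $z_{nr}$ be independent and $N(0,1)$. Put $\kappa=(K+\frac12)^2$, and for $0<\tau<1$ set

$$w_k=(\tau^{j^2}k^j)_{j=1}^d,\qquad k=1,\dots,2K .$$

For $1\le n\le K$, define $c_{n1},\dots,c_{n,2K}$ by the Vandermonde system

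$$\sum_kc_{nk}k^r=\begin{cases}\tau^{-r^2/n}\alpha_{jn},&r=jn\le K,\ 1\le j\le d,\\0,&\text{other }1\le r\le K,\\\tau^{-\kappa/n}z_{nr},&K<r\le2K.\end{cases}$$

Let $p_k(u)=\sum_{n=1}^Kc_{nk}u^n$, and expand $(w_k\cdot y)^n=\sum_rk^rW_{nr}(y)$.

A monomial $y_{j_1}\cdots y_{j_n}$ in $W_{nr}$ has $\sum_ij_i=r$ and carries the factor $\tau^{\sum_ij_i^2}$. We have $\sum_ij_i^2\ge r^2/n$, with equality only if all $j_i$ agree. As $\tau\to0$, it follows that $W_{nr}=O(\tau^{r^2/n})$ and $\tau^{-j^2n}W_{n,jn}\to y_j^n$, coefficientwise. Since $c_{nk}=O(\tau^{-\kappa/n})$, all terms with $r>K$ vanish in the limit. Hence, almost surely,

$$\Big\|g-\sum_{k=1}^{2K}p_k(w_k\cdot y)\Big\|_I\to0\qquad(\tau\to0). \tag{4.1}$$

*Step 2: the activation.* Let $\chi$ be the usual $C^\infty$ cutoff built from $e^{-1/x}$, equal to 1 on $[-\frac12,\frac12]$ and to 0 outside $[-1,1]$. Put

$$\phi(u)=\tanh(u/2)+\eta\sum_{k=1}^{2K}\chi(u-3k)\,p_k\big(R(u-3k)\big). \tag{4.2}$$

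The pair of neurons $\eta^{-1}[\phi(3k+v/R)+\phi(-3k-v/R)]$ equals $p_k(v)$ for $|v|\le R/2$, and it is $O(R^K)$ everywhere. It does not depend on $\eta$. So, as $R\to\infty$, networks with $4K$ neurons converge in $\|\cdot\|_I$ to $\sum_kp_k(w_k\cdot y)$.

*Step 3: half of the bumps reveal nothing.* For a set $G$ of $K$ indices, let $c^G=(\tau^{\kappa/n}c_{nk})_{n\le K,\,k\in G}$. Then $c^G=L_Gz+o(1)$, where $L_G$ is a fixed linear map and the $o(1)$ term depends only on $\alpha$ and $\tau$.

The map $L_G$ is invertible. Indeed, a vector $(c_k)$ that is supported on the $K$ indices outside $G$ and satisfies $\sum_kc_kk^r=0$ for $1\le r\le K$ must vanish. Consequently, the law of $(\alpha,c^G)$ converges in total variation to that of the independent pair $(\alpha,L_Gz)$.

*Step 4: counting parameters.* Let $\phi_G$ be the function in equation 4.2 with only the bumps $k\in G$ retained. It is determined by $c^G,\tau,R,\eta$. Put $\Delta=2/((2K^2+1)(K+1))$, and for $n_j\ge5$ let $h_j=\lfloor(n_j-5)/3\rfloor$.

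Take a univariate network with $h_j$ neurons and activation $\phi_G$. Interpolate it at $x_0,x_0+\Delta,\dots,x_0+n_j\Delta$ by a polynomial of degree at most $n_j$, and record the $n_j$ nonconstant coefficients. Let $\Sigma_{jG}(c^G)\subset\mathbb R^{n_j}$ be the set of vectors obtained as the weights and $x_0,\tau,R,\eta$ vary, with $c^G$ held fixed.

This set is the image of $3h_j+4<n_j$ parameters under a map definable in the real field with exponentiation. That structure is o-minimal (Wilkie, 1996), so neither definable maps nor closures increase dimension (van den Dries, 1998, chap. 4). The closure of $\Sigma_{jG}(c^G)$ is therefore a Lebesgue null set.

Under the limit law of step 3, the vector $\alpha_j=(\alpha_{jn})_n$ thus has positive distance from this set almost surely. There are finitely many pairs $(j,G)$. Hence there is a $\rho>0$ such that, for all small $\tau$, with probability at least $1/2$,

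$$\operatorname{dist}\big(\alpha_j,\Sigma_{jG}(c^G)\big)>\rho\qquad\text{for all these }j,G. \tag{4.3}$$

*Step 5: blocked networks.* Assume equation 4.3, and let $f\in\mathcal B_M$. Since

$$\sum_j\frac{n_j-4}3>\sum_j\frac{K/j-5}3\ge M,$$

some block $f_j$ has at most $(n_j-5)/3$ neurons.

The arguments of its nonconstant neurons meet the points $3k+\frac32$, $1\le k\le2K$, at no more than $2K^2$ values of $x$. So $[-1,1]$ contains an interval of length $(K+1)\Delta$ on which each neuron sees at most one bump. On this interval, $f_j$ is a network with activation $\phi_G$ for some $G$.

Let $\varepsilon=\|g-f\|_{(1-\delta)I}$. By independence, $m_j-f_j$ has variance at most $\varepsilon^2$. After changing the constant in $f_j$, we get $\int_{-1}^1(m_j-f_j)^2dx\le C\varepsilon^2$. Averaging over $x_0$ gives interpolation nodes in our interval with

$$\sum_{i=0}^{n_j}(m_j-f_j)^2(x_0+i\Delta)\le C\varepsilon^2/\Delta .$$

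Thus $\rho<\operatorname{dist}(\alpha_j,\Sigma_{jG}(c^G))\le C_K\varepsilon$, where $C_K$ depends only on $K$. This shows that $e^{\rm bl}_{M,\delta}(g)\ge\rho/C_K$ for all $R$ and $\eta$.

Finally, choose $\tau$ and a realization for which equation 4.3 holds and the error in equation 4.1 is below $\rho/(2\Lambda C_K)$. By step 2, a large $R$ gives $e^{\rm full}_{4K}(g)<\rho/(\Lambda C_K)$. A small $\eta>0$ then makes $\phi$ strictly increasing and as close to $\tanh(u/2)$ as required. ∎

## 5 Conclusion

We have compared blocked and fully connected networks with one hidden layer on individual additive functions. For gaussian regressors, $H\ge d$, a fixed variance margin, and a constant loss of accuracy, the worst-case price of blocking over smooth sigmoids is a factor of order $\log d$ in the number of neurons. This gives quantitative support to the blocked architecture for model 1.1, although that architecture is not always the smallest one.

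The activation in theorem 3 depends on $d$, $K$, and $\Lambda$. For the hyperbolic tangent itself, our results place the price between $2-o(1)$ and $O(\log d)$, and its exact order remains open.

## References

Agarwal, R., Melnick, L., Frosst, N., Zhang, X., Lengerich, B., Caruana, R., & Hinton, G. E. (2021). Neural additive models: Interpretable machine learning with neural nets. *Advances in Neural Information Processing Systems, 34*.

Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *Journal of Machine Learning Research, 18*(19), 1–53.

Bi, R., & Deng, W. (2026). *Fully deterministic shallow neural networks with localized activations: Condition number estimates.* arXiv:2610.09357.

Bussmann, B., Nys, J., & Latré, S. (2021). Neural additive vector autoregression models for causal discovery in time series. *Discovery Science*. arXiv:2010.09429.

Davies, E. B. (1987). Explicit constants for Gaussian upper bounds on heat kernels. *American Journal of Mathematics, 109*, 319–333.

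Diaconis, P., & Shahshahani, M. (1984). On nonlinear functions of linear combinations. *SIAM Journal on Scientific and Statistical Computing, 5*, 175–191.

Diakonikolas, I., & Kane, D. M. (2024). Efficiently learning one-hidden-layer ReLU networks via Schur polynomials. *Conference on Learning Theory*. arXiv:2307.12840.

Di Cecco, A. (2026). *The quadrilateral loss: Additivity as a measurable behavior of dense neural networks.* arXiv:2607.20201.

Funahashi, K. (1989). On the approximate realization of continuous mappings by neural networks. *Neural Networks, 2*, 183–192.

Janson, S. (1997). *Gaussian Hilbert spaces.* Cambridge University Press.

Pinkus, A. (1999). Approximation theory of the MLP model in neural networks. *Acta Numerica, 8*, 143–195.

Potts, W. J. E. (1999). Generalized additive neural networks. *Proceedings of the Fifth ACM SIGKDD Conference*, 194–200.

Sarishvili, A., Andersson, C., Franke, J., & Kroisandt, G. (2006). On the consistency of the blocked neural network estimator in time series analysis. *Neural Computation, 18*, 2568–2581.

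Schönhage, A. (1981). Partial and total matrix multiplication. *SIAM Journal on Computing, 10*, 434–455.

Shamir, A. (1979). How to share a secret. *Communications of the ACM, 22*, 612–613.

Shitov, Y. (2019). Counterexamples to Strassen's direct sum conjecture. *Acta Mathematica, 222*, 363–379.

Sussmann, H. J. (1992). Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks, 5*, 589–593.

van den Dries, L. (1998). *Tame topology and o-minimal structures.* Cambridge University Press.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society, 9*, 1051–1094.
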